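\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf When is finite convergence of the moment-SOS hierarchy arbitrarily slow? A classification at regular minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider polynomial optimization problems with a ball constraint and finitely many global minimizers, each with linearly independent active constraints and strict complementarity. We determine when the order of finite convergence of the moment-SOS hierarchy stays bounded under small perturbations of the data, of any fixed degree $k\geq6$. This happens if and only if, at each minimizer, the Hessian on the active face has corank at most one, or has corank two and the reduced quartic form is not the square of a semidefinite quadratic form. On a smooth compact variety of dimension at least two, and for $k\geq10$, the objectives near which the order is unbounded have codimension exactly nine.
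\end{abstract}

\section{Introduction}

The moment-SOS (sum of squares) hierarchy \cite{l01} bounds the value of a polynomial optimization problem (POP) from below by semidefinite relaxations of increasing order. Its cost depends on the {\it exact order}, the first order at which the bound equals the optimal value. Nie \cite{nie} proved that the exact order is finite for Archimedean problems satisfying the constraint qualification, strict complementarity and second-order sufficiency at every global minimizer. A finite order can still be very large. Henrion, Le Franc and Magron \cite{hlm} gave a univariate POP whose exact order grows like $\log(1/\varepsilon)$ as a parameter $\varepsilon$ in one constraint tends to zero. They contrast this with the fast convergence seen on benchmarks, and they propose to study higher-dimensional families in which the order blows up on a fixed feasible set.

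Three kinds of results bear on this question. On compact subsets of nonsingular curves, with suitable generators, the exact order is bounded in terms of the degree of the objective \cite{s18}. In dimension two or more there is no such bound \cite{s05b}, even on sets such as the disc, where convergence is always finite \cite{s06}. Finally, uniform degree bounds hold at quantitatively nondegenerate minimizers \cite{m09,ks19}, and they have recently been made explicit \cite{quant}. The experiments of \cite{conj} show the order growing in some families that lose second-order sufficiency. The sharp rates of \cite{rates} concern the error of the relaxations rather than their exactness. To our knowledge, it was not known which degenerate minimizers cause slow finite convergence and which are harmless.

We answer this question for POPs with a ball constraint and finitely many minimizers, all {\it regular}: the active constraint gradients are independent and strict complementarity holds. No second-order condition is assumed. All the slow cases come from one elementary problem in the plane. Writing $w=x_1+ix_2$, it is
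\begin{equation}\label{pent}
\begin{array}{rl}
\min_{x\in\R^2} & (|w|^2-\varepsilon^2)^2+\tfrac12\re w^5\\
\mathrm{s.t.} & 1-|w|^2\geq0 .
\end{array}
\end{equation}
The results are the following.
\begin{itemize}
\item The exact order of \eqref{pent} is finite and at least a constant times $\varepsilon^{-1/2}$. It is thus exponential in the bit size of $\varepsilon$ (Proposition~\ref{prop:pent}).
\item For the POPs above and perturbations of degree $k\geq6$, the exact order is locally bounded if and only if each minimizer is {\it tame}. This is an explicit condition on derivatives of order at most four. If it fails, perturbing the objective alone gives finite but arbitrarily large orders (Theorem~\ref{th:main}).
\item On a smooth compact variety of dimension at least two, and in degree $k\geq10$, the order is bounded on generic compact families of objectives with at most eight parameters. With nine parameters this fails (Theorem~\ref{th:nine}).
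\end{itemize}
Tame minimizers can be highly degenerate. For example, $x_1^2x_2^2+x_1^{100}+x_2^{100}$ is tame at the origin, whereas $(x_1^2+x_2^2)^2$ is not.

\section{POP design}

\subsection{Relaxations and exact order}

We study the POP
\begin{equation}\label{pop}
v^*=\min_{x\in K}f(x),\qquad K=\{x\in\R^n: g_1,\dots,g_m\geq0,\ h_1=\dots=h_r=0\}\neq\emptyset,
\end{equation}
where $g_1=R^2-|x|^2$ is a ball constraint. Put $g_0=1$, and let $\R[x]_k$ be the space of polynomials of degree at most $k$. Let $\cM_{2d}$ be the cone of polynomials $\sum_{i=0}^m\sigma_ig_i+\sum_l\mu_lh_l$ in which the $\sigma_i$ are SOS and every term has degree at most $2d$. The relaxation of order $d$ has value
\[
v_d=\sup\{v: f-v\in\cM_{2d}\},
\]
which is also the value of the moment relaxation \cite{jh16}. The exact order is
\[
\ord(f)=\inf\{d: v_d=v^*\}\in\mathbb N\cup\{\infty\}.
\]

The generators $g_0$ and $g_1$ alone make $1$ an interior point of $\cM_{2d}$ in $\R[x]_{2d}$. Hence $v_d$, like $v^*$, is continuous in $f\in\R[x]_{2d}$. In particular, the condition $\ord(f)>d$ is open in $\R[x]_k$ when $2d\geq k$. Throughout, $C$ denotes positive constants that may change from line to line.

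\subsection{Disc and pentagon}

For small $\varepsilon$, the objective of \eqref{pent} has a valley along the circle $|w|=\varepsilon$, with five wells. On such a small circle a smooth function is nearly quadratic, and squares of quadratics cannot oscillate five times. The next lemma makes this precise.

\begin{lemma}\label{le:fourier}
Let $P$ be a continuous map from the circle $|w|=\varepsilon$ to a Euclidean space, and let $F=\|P\|^2$. Suppose that $\|P-T\|\leq E$ on the circle, for a polynomial map $T$ of degree at most two in $(x_1,x_2)$. Then the fifth Fourier coefficient of $F$ satisfies
\[
|\widehat F(5)|\leq 2E\max F^{1/2}+E^2 .
\]
\end{lemma}
\begin{proof}
We have $F-\|T\|^2=2\langle P,P-T\rangle-\|P-T\|^2$, and $\|T\|^2$ is a trigonometric polynomial of degree at most four.
\end{proof}

\begin{proposition}\label{prop:pent}
For $\varepsilon\in(0,1/2]$, the exact order of \eqref{pent} is finite and at least $\varepsilon^{-1/2}/C$.
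\end{proposition}
\begin{proof}
Every polynomial that is nonnegative on the disc has the form $\sigma_0+\sigma_1(1-|w|^2)$ with $\sigma_0,\sigma_1$ SOS \cite{s06}. So the order is finite.

The objective $f$ is positive for $2\varepsilon\leq|w|\leq1$, so $-16\varepsilon^5\leq v^*\leq0$. Suppose that order $d$ is exact. We may assume $8d\varepsilon\leq1$. Then
\[
F:=f-v^*+\varepsilon^6=\|P_0\|^2+(1-|w|^2)\|P_1\|^2
\]
for vectors $P_0,P_1$ of polynomials of degree at most $d$, and $F\leq C(|w|+\varepsilon)^4$ on the disc.

Fix $j\in\{0,1\}$ and unit vectors $a$ and $e$. The function $p(\theta)=\langle a,P_j(\frac12\sin\theta\,e)\rangle$ is a trigonometric polynomial of degree at most $d$, and $|p(\theta)|\leq C(\theta^2+\varepsilon^2)$ for real $\theta$. Apply the maximum principle to the bounded functions $p(\theta)e^{\pm id\theta}/(\theta\pm i\varepsilon)^2$ in the two half-planes. This gives $|p(\theta)|\leq Cd^{-2}$ for complex $|\theta|\leq1/d$. Hence $|\langle a,P_j(\tau e)\rangle|\leq Cd^{-2}$ for complex $|\tau|\leq1/(4d)$.

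By Cauchy's estimates, $P_j$ differs from its Taylor polynomial of degree two by at most $Cd\varepsilon^3$ on $|w|=\varepsilon$. On this circle $F\leq C\varepsilon^5$ and $\widehat F(5)=\varepsilon^5/4$. Lemma~\ref{le:fourier}, with $P=(P_0,\sqrt{1-\varepsilon^2}\,P_1)$, gives $\varepsilon^5\leq C(d\varepsilon^{11/2}+d^2\varepsilon^6)$.
\end{proof}

\subsection{Regular and tame minimizers}

Let $\xi$ be a minimizer, and let $A$ index the inequalities that are active at $\xi$. We call $\xi$ {\it regular} if the gradients of the $g_i$, $i\in A$, and of the $h_l$ are linearly independent at $\xi$, and the Lagrange multipliers of the $g_i$, $i\in A$, are positive. These constraints can then be completed to analytic coordinates $(h,g_A,z)$ centered at $\xi$. The {\it active face} is the germ $S=\{h=0,\ g_A=0\}$, which has coordinates $z$ and lies in $K$. Let $f_S$ be the restriction of $f$ to $S$. Taylor's formula gives
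\begin{equation}\label{face}
f=f_S(z)+\sum_{i\in A}\lambda_ig_i+\sum_l\mu_lh_l,
\end{equation}
with analytic $\lambda_i,\mu_l$ and $\lambda_i(\xi)>0$.

The {\it corank} $c$ of $\xi$ is the dimension of the kernel of the Hessian of $f_S$. The splitting lemma \cite{agv} provides analytic coordinates $(u,y)$ on $S$, with $y\in\R^c$, such that
\begin{equation}\label{split}
f_S-v^*=|u|^2+\varphi(y),\qquad \varphi(y)=O(|y|^3).
\end{equation}
As $\varphi\geq0$, its cubic part vanishes and its quartic part $q$ is nonnegative. We call $q$ the {\it reduced quartic form}. It is well defined up to a linear change of variables. If $f_j$ is the part of $f_S$ of degree $j$ in $z$, then on the kernel of the Hessian
\[
q(y)=f_4(y)+\min_u\big(f_2(u)+\nabla f_3(y)\cdot u\big).
\]

We call a regular minimizer {\it tame} if
\begin{center}
$c\leq1$, \quad or \quad $c=2$ and $q$ is not the square of a semidefinite quadratic form.
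\end{center}
So for $c=2$ the excluded forms are $0$, $y_1^4$ and $(y_1^2+y_2^2)^2$, up to linear changes. The remaining ones either have four distinct nonreal roots, or are equivalent to $y_1^2(y_2^2+\kappa y_1^2)$ with $\kappa\geq0$. Second-order sufficiency is the case $c=0$.

\section{Analysis}

Our main result is the following.

\begin{theorem}\label{th:main}
Assume that POP \eqref{pop} has finitely many global minimizers, all regular. Let $k\geq6$ bound the degrees of its data.
\begin{enumerate}
\item[(a)] Suppose that all the minimizers are tame. Then there is $d$ such that the relaxation of order $d$ is exact, and its SOS value is attained, for every sufficiently small perturbation of $f,g_2,\dots,g_m,h_1,\dots,h_r$ in $\R[x]_k$.
\item[(b)] Suppose that some minimizer is not tame, and keep the constraints fixed. Then, for every $d$, each neighborhood of $f$ in $\R[x]_k$ contains an objective $\tilde f$ with $d<\ord(\tilde f)<\infty$.
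\end{enumerate}
\end{theorem}

Section~\ref{sec:hyp} proves an analytic counterpart of Hilbert's theorem on ternary quartics. Section~\ref{sec:local} uses it to build bounded local certificates at tame minimizers, and Section~\ref{sec:glue} assembles these into a proof of (a). Part (b) is proved in Section~\ref{sec:slow}. Section~\ref{sec:count} counts parameters.

We call a holomorphic function {\it real} if it is real at real points. For a holomorphic function $p$ we write $p^*(x)=\overline{p(\bar x)}$.

\subsection{Quartics near the square of a hyperbola}\label{sec:hyp}

In this section $x$ and $y$ are scalar variables, and $\|\cdot\|$ is the supremum norm on the unit disc $\mathbb D\subset\C$. Let $\mathcal Q$ be the set of functions
\[
\sum_{j\geq1}\big(\alpha_j(x)y+\beta_j(x)\big)^2,\qquad \sum_j\big(|\alpha_j|^2+|\beta_j|^2\big)\leq1\ \text{ on }\mathbb D,
\]
with $\alpha_j,\beta_j$ real and holomorphic on $\mathbb D$.

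The set $\mathcal Q$ is convex. It is also compact for locally uniform convergence. Indeed, the kernels $\sum_j\gamma_j(x)\gamma_j(x')^T$, with $\gamma_j=(\alpha_j,\beta_j)^T$, form a normal family. The matrix of Taylor coefficients of a limit kernel is real and positive semidefinite, so it is the Gram matrix of a sequence in $\ell^2$. This represents the limit kernel in the same form, and the bound is the bound on its trace at $x'=\bar x$.

\begin{proposition}\label{prop:hyp}
Let $a,b,e$ be real holomorphic functions on $\mathbb D$, with $\|a+2x^2\|$, $\|b\|$ and $\|e-x^4\|$ at most $1/2000$. Suppose that
\[
G(x,y)=y^4+a(x)y^2+b(x)y+e(x)\geq0\quad\text{on }(-1,1)\times\R .
\]
Then $G-(y^2+s(x))^2\in\mathcal Q$ for some real holomorphic $s$ with $\|s\|\leq2$.
\end{proposition}

The first square has the form used in Ferrari's solution of the quartic. We find $s$ by a fixed point argument, which rests on a factorization of Fej\'er--Riesz type.

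\begin{lemma}\label{le:fact}
Let $s$ be real and holomorphic on $\mathbb D$, with simple zeros and $\|s+x^2\|\leq1/50$. Let $\Gamma=\{(x,y)\in\mathbb D\times\C: y^2+s(x)=0\}$. Let $H$ be a real holomorphic function on $\Gamma$, nonnegative at real points, with $|H|\leq M$. Then there are holomorphic functions $\alpha,\beta$ on $\mathbb D$ such that
\[
H=(\alpha y+\beta)(\alpha^*y+\beta^*)\ \text{ on }\Gamma,\qquad \|\alpha\|^2\leq4M,\qquad\|\beta\|^2\leq M.
\]
\end{lemma}
\begin{proof}
By Rouch\'e's theorem $s$ has two zeros, both in $|x|<1/7$. So $s=-((x-x_0)^2-\kappa)\chi^2$, where $x_0$ and $\kappa\neq0$ are real numbers and $\chi$ is real and has no zeros. The coordinate $\zeta=x-x_0+y/\chi$ identifies $\Gamma$ with a doubly connected plane domain surrounding $0$. Real points correspond to real $\zeta$. For $\rho$ close to $1$, the part $\Gamma_\rho$ lying over $|x|<\rho$ is bounded by two analytic Jordan curves. Each of them is symmetric under conjugation and meets the real axis twice.

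Assume $H\not\equiv0$, and choose $\rho$ so that $H$ has no zeros on $\partial\Gamma_\rho$. The real zeros of $H$ have even order. Let $B_0(\zeta)$ be the monic polynomial that has the zeros of $H$ in the upper half of $\Gamma_\rho$, and the real zeros of $H$ in $\Gamma_\rho$ with half their multiplicity. Solve the Dirichlet problem on $\Gamma_\rho$ with boundary values $\log|B_0|$. After subtracting a multiple of the harmonic measure of the inner curve, the solution is the real part of a holomorphic function $\gamma$. Then $B=B_0e^{-\gamma}$ has constant modulus on each boundary curve. Hence $|B|=|B^*|$ on $\partial\Gamma_\rho$.

The function $H/(BB^*)$ is real, has no zeros, and is positive at real points. Its argument changes by the same multiple of $2\pi$ along the upper and lower halves of the outer curve. So its winding number is even, and it has a real holomorphic square root $J$. The function $p=BJ$ satisfies $pp^*=H$, and $|p|^2=|H|$ on $\partial\Gamma_\rho$. Therefore $|p|^2\leq M$ on $\Gamma_\rho$. Letting $\rho\to1$, Montel's theorem gives such a function $p$ on all of $\Gamma$.

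Finally, put $\beta=(p(x,y)+p(x,-y))/2$ and $\alpha=(p(x,y)-p(x,-y))/(2y)$. These are holomorphic functions of $x$. Since $|y|\geq1/2$ when $|x|$ is near $1$, the maximum principle gives the bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hyp}]
Put $\theta=1/100$. Let $\mathcal C$ be the set of real holomorphic $s$ with $\|s-a/2\|\leq\theta$. It is convex, and compact for locally uniform convergence. Its elements satisfy $\|s+x^2\|\leq1/50$. For $s\in\mathcal C$ define
\[
\Phi(s)=\{s'\in\mathcal C:\ G-(y^2+s)(y^2+2s'-s)\in\mathcal Q\}.
\]
The sets $\Phi(s)$ are convex, and $\Phi$ has a closed graph.

We show that $\Phi(s)$ is nonempty. By compactness it suffices to do so when $s$ has simple zeros, since such $s$ are dense in $\mathcal C$. Division by $y^2+s$ gives
\[
G=(y^2+s)(y^2+a-s)+H,\qquad H=by+(e-a^2/4)+(s-a/2)^2 .
\]
On $\Gamma$ we have $H=G$, so $H\geq0$ at real points. As $|y|\leq2$ on $\Gamma$ and $\|e-a^2/4\|\leq3/2000$, we also have $|H|\leq5/2000+\theta^2\leq\theta/2$ there. Take $\alpha,\beta$ from Lemma~\ref{le:fact}, and put $Q=(\alpha y+\beta)(\alpha^*y+\beta^*)$. Writing $\alpha=\alpha_1+i\alpha_2$ and $\beta=\beta_1+i\beta_2$ with real functions $\alpha_j,\beta_j$ shows that $Q\in\mathcal Q$. Since $Q=H$ on $\Gamma$, we have $Q=H+\alpha\alpha^*(y^2+s)$. Therefore
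\[
G-Q=(y^2+s)(y^2+2s'-s),\qquad s'=(a-\alpha\alpha^*)/2 .
\]
Moreover $\|s'-a/2\|\leq\frac12\cdot4\cdot\frac\theta2=\theta$. Hence $s'\in\Phi(s)$.

The Kakutani--Fan--Glicksberg theorem \cite{gl52} states that a correspondence from a compact convex subset of a locally convex space to itself, with closed graph and nonempty convex values, has a fixed point. Any $s\in\Phi(s)$ has the required property.
\end{proof}

\subsection{Local certificates}\label{sec:local}

A {\it certificate for $F$ on $U\subset\C^n$, bounded by $C$}, is an identity
\begin{equation}\label{cert}
F=\sum_{i=0}^m g_i\sum_{j\geq1}p_{ij}^2+\sum_l\mu_lh_l,\qquad \sum_{i,j}|p_{ij}|^2+\sum_l|\mu_l|^2\leq C\ \text{ on }U,
\end{equation}
with $p_{ij}$ and $\mu_l$ real and holomorphic on $U$.

\begin{proposition}\label{prop:local}
Let $F$, $g_i$, $h_l$ be real analytic in $(x,t)$ near $(\xi,0)$, where $t$ is a finite-dimensional parameter, and let $K_t$ be the feasible set. Suppose that $F(\xi,0)=0$ and that $\xi$ is a strict local minimizer of $F(\cdot,0)$ on $K_0$ which is regular and tame. For every small real neighborhood $V$ of $\xi$ there are a complex neighborhood $U$ of $\xi$ and a constant $C$ with the following property. If $t$ is small and $F(\cdot,t)\geq0$ on $K_t\cap V$, then $F(\cdot,t)$ has a certificate on $U$ bounded by $C$.
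\end{proposition}
\begin{proof}
Formula \eqref{face} and the splitting lemma hold with analytic parameters, so
\[
F=|u|^2+\varphi(y,t)+\sum_{i\in A}\lambda_ig_i+\sum_l\mu_lh_l .
\]
The $\lambda_i$ are positive near $(\xi,0)$, hence squares. Points with $h=0$, $g_A=0$, $u=0$ and $y$ small are feasible. So, for the values of $t$ considered, $\varphi(\cdot,t)\geq0$ on a fixed neighborhood of $0\in\R^c$. It remains to write $\varphi(\cdot,t)$ as a uniformly bounded sum of squares on a fixed complex neighborhood of $0$. For $c=0$ it is a nonnegative constant.

{\it Corank one.} As the minimizer is strict, $\varphi(\cdot,0)\not\equiv0$. By Weierstrass preparation, $\varphi$ is a positive unit times a monic polynomial in $y$ whose roots tend to $0$ with $t$. This polynomial is nonnegative on an interval containing its real roots in its interior, hence on $\R$. It is therefore a sum of two squares of polynomials with bounded coefficients. The unit is a square.

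{\it Corank two, four distinct roots.} Let $\mathfrak m$ be the maximal ideal of the ring $\R\{y\}$ of convergent series, and let $J$ be the ideal generated by the partial derivatives of $q$. These are coprime binary cubics, so their Sylvester matrix is invertible. This says that $\mathfrak m^5=\mathfrak m^2J$. We use two standard theorems, valid for real analytic germs \cite{agv}.
\begin{itemize}
\item Finite determinacy: since $\mathfrak m^5\subset\mathfrak m^2J$, every germ with $4$-jet $q$ is transformed into $q$ by a change of coordinates.
\item Versality: since $\R[y]_4$ spans $\R\{y\}/J$, every analytic deformation of $q$ is transformed into a deformation inside $\R[y]_4$, by a change of coordinates depending analytically on the parameters.
\end{itemize}
In the new coordinates, $\varphi(\cdot,t)$ is a polynomial of degree four that tends to the positive definite form $q$ as $t\to0$. It is nonnegative on a fixed disc, hence on $\R^2$ for small $t$. By Hilbert's theorem \cite{hil} it is a sum of three squares of quadratic polynomials. Their coefficients are bounded because their values on the unit disc are bounded.

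{\it Corank two, a real double root.} Here $q=y_1^2(y_2^2+\kappa y_1^2)$. Introduce scalar variables $x,y$ by $y_1=\rho\delta(y-x)$ and $y_2=\rho(y+x)$, and divide $\varphi$ by $\rho^4\delta^2$. Choose first $\delta$, then $\rho$, and then $t$ small. The resulting function is as close as we wish to $(y^2-x^2)^2$ on the bidisc $|x|\leq1$, $|y|\leq2$.

On $|y|=2$ we have $|y^2-x^2|\geq3$. Weierstrass preparation, by contour integrals on this circle, factors the function as a unit close to $1$ times a monic quartic in $y$. The coefficients of the quartic are uniformly close to those of $(y^2-x^2)^2$. All its roots lie in $|y|<2$, so it is nonnegative on $(-1,1)\times\R$. A small translation of $y$, depending holomorphically on $x$, removes its cubic term. Proposition~\ref{prop:hyp} now applies.
\end{proof}

\subsection{Bounded order}\label{sec:glue}

For a single polynomial with finitely many zeros, the passage from local to global certificates is Scheiderer's local-global principle, see \cite{s05a}. Uniform versions at nondegenerate zeros appear in \cite{m09,ks19}. We need one in which a degenerate zero may split into a cluster. We first check that these clusters have bounded size.

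\begin{lemma}\label{le:milnor}
At a strict local minimizer that is regular and tame, the partial derivatives of $f_S$ generate an ideal of finite codimension in $\R\{z\}$.
\end{lemma}
\begin{proof}
This is clear from \eqref{split} if $c\leq1$. If it fails for $c=2$, then $\varphi$ has a repeated irreducible factor in $\C\{y\}$. The square of the initial form of this factor divides $q$. By tameness, the only repeated factors of $q$ are real linear forms of multiplicity two. So the factor defines a smooth branch with a real tangent. The conjugate branch is also repeated and has the same tangent, so the two branches coincide. Then $\varphi$ vanishes on a real curve, and the minimizer is not strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Take any sequence of perturbed data tending to the given data. It suffices to show that $f-v^*\in\cM_{2d}$ along a subsequence, for one fixed $d$.

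Regularity gives feasible points of the perturbed problems that tend to a given minimizer. Together with compactness of the ball, this shows that the optimal values converge to $v^*$. Let the parameter $t$ consist of the coefficients of the data and of a number $v$, and put $F=f-v$. Taking for $v$ the optimal values, we obtain a sequence $t_\nu\to t_0$ with $F(\cdot,t_\nu)\geq0$ on $K_{t_\nu}$. In the estimates and identities below, $t$ is $t_\nu$ with $\nu$ large, or $t_0$. Let $Z$ be the finite set of minimizers at $t_0$.

{\it Step 1: a polynomial minorant.} Fix $\xi\in Z$. In the ring of analytic germs at $(\xi,t_0)$, let $I$ be the ideal generated by the $h_l$, the active $g_i$ and the partial derivatives of $F_S$ in $z$. By Lemma~\ref{le:milnor} and the Weierstrass finiteness theorem, the quotient by $I$ is a finite module over $\R\{t-t_0\}$. The Cayley--Hamilton theorem gives, for $j=1,\dots,n$, a monic polynomial $W_{\xi,j}\in I$ in the single variable $x_j$. Its coefficients are analytic in $t$, and at $t_0$ it is a positive power of $x_j-\xi_j$. Put
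\[
W_j=\prod_{\xi\in Z}W_{\xi,j}^3,\qquad \omega=\sum_{j=1}^nW_j^2 .
\]

On $K_t$ near $\xi$, formula \eqref{face} gives $0\leq F_S\leq F$ and $0\leq g_i\leq CF$ for $i\in A$. We also have $|\nabla F_S|^2\leq CF_S$, since $F_S$ is nonnegative with bounded second derivatives on a larger neighborhood. Hence $W_{\xi,j}^2\leq CF$, and so $\omega\leq CF^3$. On a small fixed neighborhood $V$ of $\xi$ we get
\[
F-\omega\geq F/2\geq0\quad\text{on }K_t\cap V .
\]
At $t_0$ the function $\omega$ vanishes to order six at $\xi$. Thus $\xi$ is also a strict, regular and tame local minimizer of $F-\omega$. By Proposition~\ref{prop:local}, $F-\omega$ has uniformly bounded certificates near $\xi$.

{\it Step 2: interpolation.} At $t_0$ the common zeros of the $W_j$ form a finite real grid $Z'\supset Z$. The function $H=F-\omega$ has uniformly bounded certificates near the other points of $Z'$ as well. At a feasible point outside $Z$ it is positive, hence a square. At an infeasible point, some $h_l\neq0$ or some $g_i<0$, and we use
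\[
H=\frac H{h_l}\,h_l\qquad\text{or}\qquad H=\Big(\frac{H+1}2\Big)^2+g_i\Big(\frac{H-1}{2\sqrt{-g_i}}\Big)^2 .
\]
Together these give a uniformly bounded certificate \eqref{cert} for $H$ on a neighborhood of $D_1\times\dots\times D_n$. Here $D_j$ is a fixed union of disjoint closed discs centered at the roots of $W_j(\cdot,t_0)$.

Put $Y_j=W_j^3$. For $p$ holomorphic on this neighborhood, let $\Pi p$ be its Hermite remainder modulo $(Y_1,\dots,Y_n)$:
\[
\Pi p(x)=\frac1{(2\pi i)^n}\oint_{\partial D_1\times\dots\times\partial D_n}p(\zeta)\prod_{j=1}^n\frac{Y_j(\zeta_j)-Y_j(x_j)}{(\zeta_j-x_j)Y_j(\zeta_j)}\,d\zeta .
\]
The operator $\Pi$ preserves reality, and it induces a ring homomorphism onto $\C[x]/(Y_1,\dots,Y_n)$ that extends the quotient map. The kernel of the integral is a polynomial in $x$ of fixed degree, with coefficients bounded uniformly in $t$. By the Cauchy--Schwarz inequality, the series
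\[
Q=\sum_ig_i\sum_j(\Pi p_{ij})^2+\sum_l(\Pi\mu_l)h_l
\]
converges to a polynomial with uniformly bounded coefficients. As SOS cones of bounded degree are closed, $Q\in\cM_{2d_0}$ for a fixed $d_0$.

By dominated convergence, $\Pi(H-Q)=0$. Euclidean division by the monic polynomials $Y_j$ therefore gives
\begin{equation}\label{almost}
F=Q+\sum_jW_j^2(1+W_jb_j),
\end{equation}
where the polynomials $b_j$ have bounded degrees and coefficients. We pass to a subsequence along which they converge.

{\it Step 3: damping away from the minimizers.} Choose $\tau>0$ such that $\tau\omega(\cdot,t_0)<1$ on the ball, and put $E=1-\tau\omega$. For every integer $L\geq1$, identity \eqref{almost} gives
\begin{equation}\label{final}
F=E^{2L}Q+\sum_jW_j^2B_j,\qquad B_j=\tau F\sum_{\ell=0}^{2L-1}E^\ell+E^{2L}(1+W_jb_j).
\end{equation}
Consider the limits of these polynomials on $K_{t_0}$. On an open neighborhood of $Z'$ we have $1+W_jb_j>0$, so $B_j>0$ for every $L$. On the rest of $K_{t_0}$, the function $F$ is bounded away from $0$ and $E$ is bounded away from $1$, so $B_j>0$ for large $L$. Fix such an $L$.

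By Putinar's theorem \cite{put}, the limit of $B_j$ is a constant $\gamma>0$ plus an element of the quadratic module at $t_0$. Keep the multipliers of this representation, and replace the constraints by the perturbed ones. At $t_\nu$, this writes $B_j$ as an element of $\cM_{2d_1}$, with $d_1$ fixed, plus a polynomial in $\R[x]_{2d_1}$ that tends to $\gamma$. For large $\nu$ the latter lies in the truncated module of the fixed ball constraint. So $B_j\in\cM_{2d_1}$, and \eqref{final} shows that $F\in\cM_{2d}$ for a fixed $d$.
\end{proof}

\subsection{Slow convergence}\label{sec:slow}

The constraints are now fixed. Call an objective $f$ {\it pentagonal} if it has a unique global minimizer $\xi$, this minimizer is regular, and in some analytic coordinates $(u,w)$ on the active face, with $w\in\C\simeq\R^2$,
\begin{equation}\label{pentform}
f_S-v^*=|u|^2+|w|^4+\varphi_5(w)+O(|u|^6+|w|^6).
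\end{equation}
Here $\varphi_5$ is required to be a real binary quintic whose fifth Fourier coefficient on the unit circle is nonzero. As in \eqref{face}, functions on $S$ are regarded as functions of $x$ near $\xi$. We write $T_6$ for the Taylor polynomial in $x$ of degree six at $\xi$.

\begin{lemma}\label{le:slow}
Let $f$ be pentagonal, and put $f_\varepsilon=f-2\varepsilon^2T_6(|w|^2)$. Then $\ord(f_\varepsilon)\to\infty$ as $\varepsilon\to0^+$. For small $\varepsilon$, all minimizers of $f_\varepsilon$ are regular.
\end{lemma}
\begin{proof}
The minimizers of $f_\varepsilon$ tend to $\xi$. By \eqref{face} applied to $f_\varepsilon$, they lie on $S$ and are regular. On $S$,
\[
f_\varepsilon+\varepsilon^4-v^*=|u|^2+(|w|^2-\varepsilon^2)^2+\varphi_5(w)+O(|u|^6+|w|^6).
\]
Near $\xi$ the right-hand side is positive for $|w|\geq2\varepsilon$, and at least $-C\varepsilon^5$ otherwise. Put $F=f_\varepsilon-\min_Kf_\varepsilon+\varepsilon^6$. On the circle $u=0$, $|w|=\varepsilon$, it follows that
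\[
F\leq C\varepsilon^5,\qquad |\widehat F(5)|\geq\varepsilon^5/C .
\]

Suppose that $\ord(f_\varepsilon)\leq d$, so that $F\in\cM_{2d}$. Restrict the representation to a fixed compact coordinate ball in $S$ on which the inactive $g_i$ are positive. There $F=\sum_jp_j^2$, where each $p_j$ is a polynomial of degree at most $d$ times some $\sqrt{g_i}$ with $i\notin A$. These functions lie in a finite-dimensional space that does not depend on $\varepsilon$. By equivalence of norms,
\[
\sum_j\|p_j\|_{C^3}^2\leq C_d\sum_j\int p_j^2=C_d\int F\leq C_d' .
\]
Taylor's formula on the plane $u=0$ and Lemma~\ref{le:fourier} give $\varepsilon^5\leq C''_d\,\varepsilon^{11/2}$. For fixed $d$ this is false when $\varepsilon$ is small.
\end{proof}

\begin{lemma}\label{le:closure}
Let $k\geq6$. If $f\in\R[x]_k$ has a regular global minimizer $\xi$ that is not tame, then $f$ is a limit of pentagonal objectives in $\R[x]_k$.
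\end{lemma}
\begin{proof}
We use the following operation. In the coordinates \eqref{split}, take a polynomial $\psi(y)$ of degree at most five, without constant or linear part, such that $\varphi+\psi\geq0$ on a fixed neighborhood of $0$. Replace $f$ by
\[
\tilde f=f+\delta|x-\xi|^6+T_6\psi,
\]
where $\delta>0$ is small and $\psi$ is small compared with $\delta$. On $K$ near $\xi$,
\[
\tilde f-v^*\geq\delta|x-\xi|^6-C\|\psi\|\,|x-\xi|^7 .
\]
Away from $\xi$, the term $\delta|x-\xi|^6$ dominates $T_6\psi$. Thus $\xi$ is the unique global minimizer of $\tilde f$. It is regular, and the $5$-jet of $\tilde f$ is that of $f+\psi$. It suffices to reach \eqref{pentform} by finitely many such operations, each arbitrarily small.

Suppose that $c\geq3$, and fix a three-dimensional subspace of $\R^c$. By adding a small positive definite quartic, we arrange that the restriction of $q$ to this subspace is positive definite and defines a smooth complex plane curve. A smooth real plane quartic without real points has four real bitangents (Zeuthen, see \cite{psv}). Such a bitangent is a real two-dimensional subspace on which $q$ is the square of a quadratic form. Since $q$ is positive there, this form is real and definite. Add a small positive semidefinite quadratic form whose kernel is this subspace. As $\varphi$ has no cubic part, the new reduced quartic is the restriction of $q$. We have reached $c=2$ and $q=|w|^4$, for a suitable linear coordinate $w$.

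Suppose that $c=2$. If $q=0$, add $\eta|y|^4$ with $\eta>0$ small. If $q=y_1^4$, add $2\eta y_1^2y_2^2+\eta^2y_2^4$, which turns $q$ into $(y_1^2+\eta y_2^2)^2$. Again we reach $q=|w|^4$.

Finally, when $q=|w|^4$, apply the operation with $\psi=\eta\re w^5$. Here $\eta$ is small and chosen so that the fifth Fourier coefficient of the quintic part is nonzero. This is allowed because $\varphi\geq|w|^4/2$ near $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We may assume $2d\geq k$. By Lemmas~\ref{le:slow} and~\ref{le:closure}, arbitrarily close to $f$ there is an objective with exact order greater than $d$ and with a regular global minimizer $\xi'$. Add $\delta|x-\xi'|^2$ to it. For small $\delta>0$ the order is still greater than $d$, since this condition is open. Now $\xi'$ is the unique minimizer, and it is regular of corank zero. By part (a) the order is finite.
\end{proof}

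\subsection{Counting parameters}\label{sec:count}

Call $f\in\R[x]_k$ {\it slow} if $\ord$ is unbounded on every neighborhood of $f$ in $\R[x]_k$.

\begin{theorem}\label{th:nine}
Let $K=\{h=0\}$ be compact and nonempty, with linearly independent gradients $\nabla h_l$ on $K$ and with $n-r\geq2$. Assume that the only inequality is the ball constraint, and that it is strict on $K$. Let $k\geq10$ bound the degrees of the $h_l$.
\begin{enumerate}
\item[(a)] The set of slow objectives in $\R[x]_k$ is contained in a semialgebraic set of codimension nine, and it contains such a set.
\item[(b)] If $\mathcal F\subset\R[x]_k$ is compact and semialgebraic with $\dim\mathcal F\leq8$, then $\ord$ is bounded on $p+\mathcal F$ for all $p\in\R[x]_k$ outside a semialgebraic set of positive codimension.
\item[(c)] There is a compact ball $\mathcal F$ in a nine-dimensional affine subspace of $\R[x]_k$ such that $\ord$ is unbounded on $p+\mathcal F$ for all sufficiently small $p$.
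\end{enumerate}
\end{theorem}
\begin{proof}
All minimizers are regular. By Theorem~\ref{th:main}(a), a slow objective has a minimizer $\xi$ that is not isolated or not tame. We count the conditions that this imposes.

For fixed $\xi$, the space $\R[x]_k$ maps onto the $k$-jets on $K$ at $\xi$. The $n-r$ conditions for a critical point are offset by the $n-r$ parameters in the choice of $\xi$. Corank $c$ imposes $c(c+1)/2$ conditions on the Hessian. The part $\varphi_j$ of degree $j\geq3$ of $\varphi$ is the restriction of $f_j$ to the kernel of the Hessian, plus an expression in the lower derivatives of $f$. So conditions on $\varphi_3,\dots,\varphi_k$ keep their codimension. All these conditions are semialgebraic. There are four cases.
\begin{itemize}
\item If $c\geq3$, the corank and $\varphi_3=0$ give at least $6+10$ conditions.
\item If $c=2$ and $q$ is the square of a semidefinite form, there are at least $3+4+2=9$ conditions. Indeed, such squares have dimension three among the binary quartics.
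\item If $c=2$ and $\xi$ is tame but not isolated, then $q$ has a real double root. Since $\varphi\geq0$, the quintic $\varphi_5$ vanishes at that root. This gives $3+4+1+1=9$ conditions.
\item If $c=1$ and $\xi$ is not isolated, then $\varphi_3=\dots=\varphi_{10}=0$. This gives $1+8=9$ conditions.
\end{itemize}
So the slow objectives lie in a semialgebraic set $\mathcal Z$ of codimension at least nine. If $\dim\mathcal F\leq8$, the difference set $\{z-f: z\in\mathcal Z,\ f\in\mathcal F\}$ has positive codimension. For $p$ outside it, $\ord$ is locally bounded on the compact set $p+\mathcal F$. This proves (b).

Now fix $\xi_0\in K$ and affine functions $(u,w)$ that are coordinates on $K$ centered at $\xi_0$. For small $\eta>0$, the objective
\[
f_0=|u|^2+|w|^4+\eta\re w^5+|x-\xi_0|^6
\]
is pentagonal. Consider the pairs $(f,\xi)$ near $(f_0,\xi_0)$ such that $\xi$ is a critical point of corank two, with $\varphi_3=0$ and with $q$ the square of a definite form. By the count above, they form a semialgebraic analytic manifold of dimension $\dim\R[x]_k-9$. The splitting lemma with parameters gives \eqref{pentform} uniformly for these pairs, in coordinates that depend analytically on the pair. Hence $\xi$ is the unique minimizer of $f$ on a fixed neighborhood of $\xi_0$, and therefore on $K$.

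The projection $(f,\xi)\mapsto f$ is thus injective. Its image $\mathcal E$ has codimension nine and consists of pentagonal objectives, which are slow by Lemma~\ref{le:slow}. This proves (a).

An injective analytic map is an immersion on a dense open set. After moving $f_0$ in $\mathcal E$ and shrinking $\mathcal E$, we may therefore assume that $\mathcal E$ is an analytic submanifold, and that $P_f=T_6(|w|^2)$ depends analytically on $f\in\mathcal E$. Let $\mathcal F$ be a small ball centered at $f_0$ in a nine-dimensional affine space transversal to $\mathcal E$. By the implicit function theorem, for all small $p$ and $\varepsilon$ there is $f\in\mathcal E$ near $f_0$ with $f-2\varepsilon^2P_f\in p+\mathcal F$. The estimates in the proof of Lemma~\ref{le:slow} are uniform for these $f$. So the exact orders tend to infinity as $\varepsilon\to0^+$, which proves (c).
\end{proof}

\section{Discussions and further remarks}

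Among objectives with finitely many minimizers, all regular, and in degree $k\geq6$, the slow ones are exactly the limits of pentagonal ones. In this sense \eqref{pent} is the only source of slow finite convergence at regular minimizers.

\paragraph{Constraints and objectives}
The example of \cite{hlm} minimizes $x$ subject to $1-x^2\geq0$ and $x+(1-\varepsilon)x^2\geq0$. At $\varepsilon=0$ its minimizer is $-1$, where two constraints are active in one variable. It therefore shows that regularity cannot simply be dropped from Theorem~\ref{th:main}(a). One parameter in a constraint is enough to produce that degeneration. On a fixed smooth variety such as the sphere, Theorem~\ref{th:nine} shows that a generic family of objectives needs nine.

\paragraph{Conditioning}
Degree bounds based on second-order sufficiency deteriorate as the smallest eigenvalue of the Hessian tends to zero. Near tame minimizers the true exact order stays bounded, even when several minimizers merge. There, large orders cannot be attributed to the conditioning of the Hessian.

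\paragraph{Circle and hyperbola}
The forms $(y_1^2+y_2^2)^2$ and $(y_1^2-y_2^2)^2$ are equivalent over $\C$, yet only the second is tame. In both cases the nearby conics are complex annuli. For a hyperbola, conjugation preserves each boundary curve, and this is what balances the two factors in Lemma~\ref{le:fact}. For a circle it exchanges the two curves, and Lemma~\ref{le:fourier} shows that no uniformly bounded factorization exists.

\paragraph{What remains open}
The bound in Theorem~\ref{th:main}(a) comes from compactness and is not explicit. We have not proved an upper bound matching Proposition~\ref{prop:pent}. Minimizers with a vanishing multiplier are not classified here. Neither are infinite sets of minimizers, where new obstructions are to be expected: a polynomial can be a sum of squares of power series without being one in the local ring \cite{ben}.

\end{document}
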